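# Learning Causal Models under a Bounded Density Ratio: No Instrument Breaks the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks are used in nonparametric instrumental variable (NPIV) regression in the hope that they avoid the curse of dimensionality, as they can in ordinary regression. We show that a bounded conditional density ratio rules this out for the endogenous variables, whatever the instrument and the estimator. For every function class that is stable under rotation, dilation and convolution, we determine the best exponent of the mean squared error (MSE) that any such instrument allows. One instrument attains it for all classes at once. With $D$ endogenous variables, the optimal rate for a $\beta$-smooth function of $t$ linear indices is $n^{-2\beta/(2\beta+t+D)}$. The exponent cannot be improved for almost any choice of indices, even if they are known and the error is independent of the instrument. For ReLU networks of any fixed width of at least $\lceil D/2\rceil+3$, the optimal rate is $(\log n/n)^{3/(3+D)}$. No link or source condition is assumed.

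## 1 Introduction

Suppose that a retailer wants to know how revenue responds to the prices of twenty products. Suppose also that the response depends only on one price index, through a twice differentiable function. If prices were randomized, this response could be learned with MSE $n^{-4/5}$, as if there were one product. In practice prices react to unobserved demand, so the retailer uses cost shocks as instrumental variables (IVs). Does the problem still behave as if there were one product?

This question underlies much of the work on NPIV with neural networks (Hartford et al., 2017; Dikkala et al., 2020; Xu et al., 2021). Kato et al. (2022) make the ingredients explicit. They assume that the conditional density ratio is bounded, use it to turn conditional moments into unconditional ones, and propose networks for high-dimensional problems where sieves fail. Their guarantee is for the projected MSE. It reaches the MSE through a measure of ill-posedness, whose size is left open.

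We show that the bounded ratio already decides the question. For every instrument with a bounded ratio and almost every price index, the retailer's exponent is at most $4/25$, even if the index is known. The reason is that, on average over positions and orientations, an instrument transmits only a fraction $O(L^{-D})$ of the energy of a feature at resolution $1/L$. Here $D$ is the number of endogenous variables.

We make three contributions: (i) we characterize the optimal exponent, over all estimators and all instruments with a bounded ratio, for every invariant class; (ii) we construct one instrument that attains all these exponents; (iii) we obtain rates that are sharp up to constants for index models and finite networks. The table lists the exponent $\alpha$ in the rate $n^{-\alpha}$ when there are $d$ explanatory variables.

| Structural function | No confounding | Best instrument |
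|---|---|---|
| $\beta$-Hölder | $2\beta/(2\beta+d)$ | $2\beta/(2\beta+d+D)$ |
| $\beta$-Hölder in $t$ indices | $2\beta/(2\beta+t)$ | $2\beta/(2\beta+t+D)$ |
| ReLU network, fixed width $\ge\lceil D/2\rceil+3$ | $1$ | $3/(3+D)$ |
| ReLU network, unlimited width, $D\ge3$ | at least $1/2$ | $3/(3+D)$ |

In the last three rows, structure removes the cost of the exogenous variables but leaves the cost of the endogenous ones.

## 2 Setup and notation

We observe $n$ i.i.d. copies of $(Y,X,Z)$. The variable $X=(X^{\rm en},X^{\rm ex})$ lies in $\mathcal X=[-1/2,1/2]^d$ and has a fixed density $p$ with $1/p_0\le p\le p_0$. Its first $D\ge1$ coordinates are endogenous. The other $d-D\ge0$ are included in the instrument $Z$, which may take values in any standard Borel space. We call such a law $P$ of $(X,Z)$ a *first stage*. The model is

$$Y=f^*(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0,\qquad \mathbb E[e^{|\varepsilon|/8}\mid Z]\le3, \tag{1}$$

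where $f^*$ belongs to a class $\mathcal F$ of functions bounded by $1$ on $\mathcal X$. The conditional density ratio is

$$r(x\mid z)=\frac{p(x^{\rm en}\mid z)}{p(x^{\rm en}\mid x^{\rm ex})}.$$

**Assumption 1.** The ratio exists and $\mathbb E[r(X\mid Z)]\le B<\infty$. We then write $P\in\mathcal P_B$.

This is weaker than $r\le B$. When $D=d$, it says that $r$ is square integrable under the product of the marginals. Kato et al. (2022) bound $p(y,x\mid z)/p(y,x)$, and averaging over $y$ gives the same bound on $r$. Conversely, our lower bounds hold with bounded outcomes for which their ratio is at most $3r$.

Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $\mathcal X$. The minimax MSE is

$$R_n(\mathcal F,P)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f^*\|^2,$$

where the supremum is over $f^*\in\mathcal F$ and laws satisfying (1) with first stage $P$. The estimator may use $P$, so no lower bound below comes from estimating the ratio.

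We write $Th(z)=\mathbb E[h(X)\mid Z=z]$, and $\mathcal L(h)=\mathbb E[Th(Z)^2]$ for the projected MSE of an error $h$. The covering number $\mathcal N(\delta,\mathcal G)$ uses closed balls with arbitrary centers, in $\|\cdot\|$ unless stated otherwise. The Fourier transform is $\mathsf Fv(\xi)=\int v(u)e^{-\mathrm i\xi\cdot u}du$. Constants $c,C>0$ may depend on $d$, $p_0$, polynomial degrees and the class, but not on sample sizes, resolutions or covering radii.

## 3 Preliminaries and literature review

### 3.1 Minimax rates for NPIV

Hall and Horowitz (2005) and Chen and Reiss (2011) obtain minimax rates under conditions that link $T$ to a smoothness scale. Meunier et al. (2024) and Shen et al. (2025) develop such results for kernel methods. Kim et al. (2025) and Kang et al. (2026) do so for networks and classical smoothness classes. Kim et al. also show that learned features beat fixed ones on spatially inhomogeneous Besov balls.

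These results take the degree of ill-posedness as given. It is classical that a square integrable ratio makes $T$ Hilbert–Schmidt when $D=d$ (Darolles et al., 2011). Under a Sobolev link condition, this forces the degree to exceed $d/2$. That observation does not settle our question, because a compact operator can be well conditioned on a small nonlinear class, and most first stages satisfy no two-sided link condition. To our knowledge, the optimal rate over all first stages has not been determined for structured classes.

### 3.2 Dimension-free rates in the machine learning literature

In ordinary regression, networks attain exponents that do not vanish with the dimension for classes with bounded weights or compositional structure (Barron, 1994; Schmidt-Hieber, 2020). In IV regression, Liu et al. (2020) and Wang et al. (2022) exploit low-dimensional structure on the instrument side. Our results concern the structural function and are compatible with theirs.

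### 3.3 Sources of the techniques

Averaging Fourier energy over directions is Kaufman's (1968) method for projection theorems. The fact that one test function cannot correlate with many nearly orthogonal targets drives statistical query lower bounds (Blum et al., 1994). It also explains why sparsity does not help under local privacy (Duchi et al., 2018), and our instrument is a randomized response mechanism from that literature. We use the reduction to indirect regression of Chen and Reiss (2011) and the information bound of Yang and Barron (1999).

## 4 Proposed method: NPIV with a universal instrument

For $j,q\ge0$, let $\mathcal V_{j,q}$ consist of the functions that are polynomials of degree at most $q$ in each variable on each dyadic subcube of $\mathcal X$ of side $2^{-j}$. Let $\Pi_{j,q}$ be the orthogonal projection onto $\mathcal V_{j,q}$, and set $\Pi_{-1,q}=0$.

### 4.1 Construction of the conditional density ratio

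Fix $0\le j_0\le j$ and $q$. Let $(\varphi_l)$ be the orthonormal piecewise Legendre basis of the analogue of $\mathcal V_{j,q}$ in the $D$ endogenous variables. It satisfies $\sum_l|\varphi_l|\le C_q2^{jD/2}$. Draw independent uniform signs $S=(S_l)$, independent of $X$, and put

$$g_S=\eta\sum_lS_l\varphi_l,\qquad \eta=\frac{2^{-jD/2}}{3p_0C_q}.$$

Draw a sign $V$ with $\mathbb E[V\mid X,S]=g_S(X^{\rm en})/p(X)$. Let $\Delta$ be the dyadic cube of side $2^{-j_0}$ that contains $X^{\rm en}$. Setting $Z=(S,V,\Delta,X^{\rm ex})$ defines a first stage $P_{j_0,j,q}$. This only describes a joint law: one may equally draw $Z$ first and then $X$.

The *universal first stage* $P^\circ$ draws a label $(j,q)$, independently of $X$, with probability $\pi_{j,q}\propto(j+1)^{-2}2^{-q}$. It then uses $P_{0,j,q}$ and includes the label in $Z$. When $D=d$, this instrument takes countably many values, so it can be coded as a scalar.

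### 4.2 NPIV regression from weighted moments

For $h\in\mathcal V_{j,q}$, define the weight

$$\zeta_h(Z)=\eta^{-2}V\int_\Delta g_S(u)\,h(u,X^{\rm ex})\,du.$$

Under $P^\circ$, multiply it by $\pi_{j,q}^{-1}\mathbf 1\{\text{the label is }(j,q)\}$.

**Lemma 1.** *Under $P_{j_0,j,q}$ we have $r\le2p_0^22^{j_0D}$. Under $P_{0,j,q}$ and $P^\circ$ we have $1/2\le r\le2$. Moreover,*

$$\mathbb E[Y\zeta_h(Z)]=\langle f^*,h\rangle,\qquad \mathbb E\zeta_h^2\le K\|h\|^2,\qquad |\zeta_h|\le K\|h\|_\infty,$$

*where $K=C2^{(j-j_0)D}$ under $P_{j_0,j,q}$ and $K=C(j+1)^22^{jD}$ under $P^\circ$.*

Let $\Pi$ be $\Pi_{j,q}$ or $\Pi_{j,q}-\Pi_{j-1,q}$, and let $\ell_n(h)=n^{-1}\sum_iY_i\zeta_h(Z_i)$. Choose a $2\delta$-net $\mathcal G\subset\Pi\mathcal F$ with at most $\mathcal N(\delta,\Pi\mathcal F)$ elements. We estimate $\Pi f^*$ by

$$\hat g\in\operatorname*{arg\,min}_{g\in\mathcal G}\{\|g\|^2-2\ell_n(g)\}.$$

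**Lemma 2.** *For every law satisfying (1) with $f^*\in\mathcal F$,*

$$\mathbb E\|\hat g-\Pi f^*\|^2\le C\delta^2+CK\,\frac{1+\log\mathcal N(\delta,\Pi\mathcal F)}{n}.$$

Both lemmas are proved in Appendix A.

## 5 Estimation error analysis

The proofs for this section are in Appendix B.

### 5.1 Projected MSE of a randomly moved function

Let $X$ and $X'$ be conditionally i.i.d. given $Z$. The U-statistic representation in Lemma 2 of Kato et al. (2022) amounts to

$$\mathcal L(h)=\mathbb E[h(X)h(X')].$$

They use it for an upper bound. We use it to summarize an arbitrary first stage by the function

$$\Gamma(L)=\mathbb E\exp\left(-L^2|X-X'|^2/2\right).$$

This is roughly the probability that two units with the same instrument have treatments within distance $1/L$. Also put $W(\xi)=\mathbb Ee^{\mathrm i\xi\cdot(X-X')}$.

For $1\le t\le d$, let $A$ consist of the first $t$ rows of a Haar orthogonal matrix. Independently, let $\lambda$ be uniform on $[1/2,1]$ and let $b$ be uniform on the ball of radius $1/16$ in $\mathbb R^t$.

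**Lemma 3.** *The following hold for every first stage, with $C$ depending only on $d$ and $p_0$.*

*(a) $\Gamma(L)\le1$ is nonincreasing and $L^d\Gamma(L)$ is nondecreasing. If $P\in\mathcal P_B$, then $\Gamma(L)\le CBL^{-D}$.*

*(b) $\mathbb E\,W(\lambda A^\top\xi)\le C\,\Gamma(|\xi|)$ for every $\xi\in\mathbb R^t$.*

*(c) For every bounded $v\in L^2(\mathbb R^t)$,*

$$\mathbb E\,\mathcal L\big(v(\lambda A\,\cdot+b)\big)\le C\int|\mathsf Fv(\xi)|^2\,\Gamma(|\xi|)\,d\xi.$$

### 5.2 MSE for invariant classes

**Definition 1.** A nonempty class $\mathcal F$ of Borel functions $\mathbb R^d\to[-1,1]$ is *invariant* if, for some $c_*\in(0,1]$, it contains

$$x\mapsto c_*\int f(\lambda Ux+b)\,\mu(db)$$

whenever $f\in\mathcal F$, $\lambda\in[1/2,1]$, $U$ is orthogonal, and $\mu$ is a signed measure of total variation at most $1$.

Convexity is not required. Examples are Hölder balls, the intersections of isotropic Besov or Barron balls with the sup-norm unit ball, and the index models of Section 5.3 with unknown indices.

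The relevant complexity is the entropy that remains after a classical sieve has been removed:

$$H_{j,q}(\delta)=\log\mathcal N\big(\delta,\{f-\Pi_{j,q}f:f\in\mathcal F\}\big).$$

**Definition 2.** Call $\gamma>0$ *admissible* if there are $q$ and $C$ such that

$$2^{jD}H_{j,q}(\delta)\le C\delta^{-\gamma}\qquad\text{for all }j\ge-1\text{ and }\delta\in(0,1].$$

Let $\gamma_D(\mathcal F)\in[0,\infty]$ be the infimum of the admissible $\gamma$.

Without the factor $2^{jD}$, this is the usual entropy exponent $\gamma_0$, which gives the regression exponent $2/(2+\gamma_0)$. Our main theorem says that this factor is exactly what confounding costs.

**Theorem 1.** *(a) Let $\mathcal F$ be invariant and let $P$ be any first stage satisfying Assumption 1. If $R_n(\mathcal F,P)=O(n^{-\alpha})$ for some $\alpha\in(0,1]$, then*

$$\alpha\le\frac{2}{2+\gamma_D(\mathcal F)}.$$

*(b) For every class $\mathcal F$ containing $0$, invariant or not, and every $\alpha<2/(2+\gamma_D(\mathcal F))$, we have $R_n(\mathcal F,P^\circ)=O(n^{-\alpha})$.*

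Invariant classes contain $0$, so $P^\circ$ has the optimal exponent for all of them simultaneously.

The theorem ties every IV rate to classical smoothness. Let $s$ be the supremum of all $s'$ such that $\sup_{f\in\mathcal F}\|f-\Pi_{j,q}f\|=O(2^{-js'})$ for some $q$.

**Corollary 1.** *If $\mathcal F$ is invariant and $0<s<\infty$, then $\max\{\gamma_0,D/s\}\le\gamma_D\le\gamma_0+D/s$, and*

$$\frac{2s}{2s+D+d}\le\frac{2}{2+\gamma_D}\le\frac{2s}{2s+D}.$$

*Under $P^\circ$, a linear series estimator attains every exponent below the left-hand side.*

When $D=d$, the right-hand side is the exponent of a plain spline sieve in unconfounded regression. It is also less than twice the left-hand side. Thus no pair of instrument and estimator can double the exponent that a linear sieve attains under $P^\circ$.

### 5.3 MSE for index models

Let $\mathcal H^\beta$ be the unit Hölder ball on $\mathbb R^t$, with $\beta>0$ and $1\le t\le d$. For a $t\times d$ matrix $A$ with orthonormal rows, put

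$$\mathcal F_A=\{x\mapsto g(Ax):g\in\mathcal H^\beta\},\qquad \mathcal F^{\rm ind}=\bigcup_A\mathcal F_A.$$

An estimator for $\mathcal F_A$ knows the indices.

**Theorem 2.** *The constants $c,C,L_0$ and those implicit in $\asymp$ depend only on $d,t,\beta,p_0$.*

*(a) For every first stage, with or without Assumption 1, and all $n\ge1$ and $L\ge L_0$, we have $R_n(\mathcal F_A,P)\ge cL^{-2\beta}$ for all $A$ outside a set of Haar probability at most $Cn\Gamma(L)L^{-2\beta-t}$.*

*(b) For every $P\in\mathcal P_B$ and almost every $A$,*

$$\liminf_{n\to\infty}\ (n\log^2n)^{\frac{2\beta}{2\beta+t+D}}\,R_n(\mathcal F_A,P)>0.$$

*(c) For all $n\ge1$ and $B\ge2$,*

$$\inf_{P\in\mathcal P_B}R_n(\mathcal F^{\rm ind},P)\asymp(nB)^{-\frac{2\beta}{2\beta+t+D}}+n^{-\frac{2\beta}{2\beta+t}}.$$

*The upper bound is attained with $r\le B$. All the lower bounds remain true if $\varepsilon$ is required to be independent of $Z$.*

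By (a), the effective sample size at resolution $1/L$ is at most of order $n\Gamma(L)$. By (b), the difficulty does not come from searching for the indices or from a few unfavorable directions. By (c), recovering the regression rate requires $B$ to grow at least like $n^{D/(2\beta+t)}$. The lower bound in (c) passes to every compositional class that contains these models.

### 5.4 MSE for neural networks

Let $\mathcal F^{\rm NN}_k$ consist of the functions $\sum_{l=1}^ka_l(w_l\cdot x+b_l)_+$ with $|w_l|\le1$, $|b_l|\le\sqrt d$ and $\sum_l|a_l|\le1/(2\sqrt d)$. Put $\mathcal F^{\rm NN}_\infty=\bigcup_k\mathcal F^{\rm NN}_k$.

**Theorem 3.** *Fix $B\ge2$ and a finite $k\ge\lceil D/2\rceil+3$. As $n\to\infty$,*

$$\inf_{P\in\mathcal P_B}R_n(\mathcal F^{\rm NN}_k,P)\asymp\left(\frac{\log n}{n}\right)^{\frac3{3+D}}.$$

*The lower bound also holds for $\mathcal F^{\rm NN}_\infty$. If $D\ge3$, then $R_n(\mathcal F^{\rm NN}_\infty,P^\circ)=n^{-3/(3+D)+o(1)}$.*

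For finite $k$, this is a bounded VC class, as assumed by Kato et al. (2022), and its regression MSE is $O(\log n/n)$. The proof shows that the measure of ill-posedness at $f^*=0$, namely $\sup_f\|f\|/\mathcal L(f)^{1/2}$, is infinite for every $P\in\mathcal P_B$. Theorem 3 gives the rate that holds in place of a bound through that measure.

## 6 Conclusion

Under a bounded density ratio, information at resolution $1/L$ costs a factor $L^D$ more than in regression. This determines the optimal exponent for every invariant class.

The upper bounds are statistical benchmarks: they use designed instruments and minimization over nets. The lower bounds leave several ways to escape the curse. One can use structure tied to the coordinates, such as additivity, or impose shape constraints. One can also work with treatments on a low-dimensional set, restrict the confounding, or find an instrument that nearly determines the treatment. Changing the estimator alone is not enough.

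## Appendix A. Proofs in Section 4

### A.1 Proof of Lemma 1

We have $|g_S/p|\le1/3$. By Bayes' rule, the density of $X^{\rm en}$ given $Z$ is proportional to

$$p(u\mid X^{\rm ex})\,\mathbf 1_\Delta(u)\,\big(1+Vg_S(u)/p(u,X^{\rm ex})\big).$$

Hence, on $\Delta$, the ratio lies between $1/(2\pi_\Delta)$ and $2/\pi_\Delta$, where $\pi_\Delta=\int_\Delta p(u\mid X^{\rm ex})du$. The bounds on $r$ follow because $\pi_\Delta\ge p_0^{-2}2^{-j_0D}$, and $\pi_\Delta=1$ if $j_0=0$.

Since $j_0\le j$, the function $h_\Delta=\mathbf 1_\Delta\,h(\cdot,X^{\rm ex})$ lies in the span of the $\varphi_l$. Averaging over $V$ and then over $S$ gives

$$\mathbb E[\zeta_h\mid X]=\frac1{p(X)}\sum_l\varphi_l(X^{\rm en})\int\varphi_lh_\Delta=\frac{h(X)}{p(X)},\qquad \mathbb E[\zeta_h^2\mid X]=\eta^{-2}\int h_\Delta^2.$$

The first identity and (1) give $\mathbb E[Y\zeta_h]=\mathbb E[f^*(X)\zeta_h]=\langle f^*,h\rangle$. The second gives $\mathbb E\zeta_h^2\le p_0\eta^{-2}2^{-j_0D}\|h\|^2$. Also $|\zeta_h|\le\eta^{-2}2^{-j_0D}\|h\|_\infty$. Under $P^\circ$, the mean is unchanged and the last two bounds are multiplied by $\pi_{j,q}^{-1}$. ∎

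### A.2 Proof of Lemma 2

Put $g^*=\Pi f^*$ and choose $g_0\in\mathcal G$ with $\|g_0-g^*\|\le2\delta$. Since $\mathbb E\ell_n(h)=\langle g^*,h\rangle$ on the range of $\Pi$, the definition of $\hat g$ gives

$$\|\hat g-g^*\|^2\le4\delta^2+2(\ell_n-\mathbb E\ell_n)(\hat g-g_0).$$

The projections are bounded on $L^\infty$ uniformly in $j$, and (1) gives $\mathbb E[|Y|^m\mid Z]\le4\cdot8^mm!$. For $h\in\mathcal G-g_0$ and $m\ge2$, Lemma 1 therefore yields

$$\mathbb E|Y\zeta_h|^m\le m!\,CK\|h\|^2(CK)^{m-2}.$$

Let $u'=u+\log|\mathcal G|$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-u}$ all such $h$ satisfy

$$(\ell_n-\mathbb E\ell_n)(h)\le C\|h\|\sqrt{Ku'/n}+CKu'/n.$$

Using $\|\hat g-g_0\|\le\|\hat g-g^*\|+2\delta$, we obtain $\|\hat g-g^*\|^2\le C(\delta^2+Ku'/n)$ on this event. Integrating over $u$ proves the claim. ∎

## Appendix B. Proofs in Section 5

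### B.1 Mathematical tools

For $|f|\le1$, let $Q_f$ be the law under which $(X,Z)\sim P$ and $Y$ has conditional density

$$\tfrac1{12}\big(1+y\,Tf(Z)/12\big),\qquad y\in[-6,6],$$

given $(X,Z)$. Its conditional mean is $Tf(Z)$, and $|Y-f(X)|\le7$. So $Q_f$ satisfies (1) with $f^*=f$. The expression in parentheses lies in $[1/2,3/2]$, which gives the bound $3r$ stated in Section 2. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence gives

$$\mathrm{KL}(Q_f\,\|\,Q_g)\le\mathcal L(f-g)/6. \tag{2}$$

**Lemma 4.** *Let $f_1,\dots,f_M\in\mathcal F$ have pairwise distances at least $\delta$, and suppose that $R_n(\mathcal F,P)<\delta^2/40$. Let $\bar f_1,\dots,\bar f_M$ be functions bounded by $1$, at most $N$ of them distinct. Then*

$$\log M\le3\log N+\frac nM\sum_{i=1}^M\mathcal L(f_i-\bar f_i).$$

*Proof.* We may assume $M\ge2$. Draw $i$ uniformly and the data from $Q_{f_i}^n$, and let $I$ be their mutual information. By Markov's inequality, some estimator identifies $i$ with error probability at most $0.1$. Fano's inequality gives $I\ge0.9\log M-0.33\ge0.4\log M$.

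On the other hand, $I$ is at most the average divergence of $Q_{f_i}^n$ from any fixed law. Take the uniform mixture of the distinct $Q_{\bar f_i}^n$. By (2), $I\le\log N+\frac n{6M}\sum_i\mathcal L(f_i-\bar f_i)$. ∎

Lemma 4 has no additive constant, and this matters below. We also use three standard facts.

- **(F1)** If $A$ has orthonormal rows, the image under $A$ of Lebesgue measure on $\mathcal X$ has density at least $c$ on $\{|u|\le1/4\}$. This holds because $\mathcal X$ contains the ball of radius $1/2$.
- **(F2)** (Kolmogorov–Tikhomirov.) On a fixed ball, the sup-norm metric entropy of $\mathcal H^\beta$ at radius $\delta\le1$ is at most $C\delta^{-t/\beta}$.
- **(F3)** (Maurey.) In a Hilbert space, a convex combination of vectors of norm at most $\rho$ lies within $\rho/\sqrt m$ of an average of $m$ of them, with repetitions allowed.

### B.2 Proof of Lemma 3

Conditional independence gives $W(\xi)=\mathbb E\big|\mathbb E[e^{\mathrm i\xi\cdot X}\mid Z]\big|^2\ge0$. For a standard normal vector $G$ in $\mathbb R^d$,

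$$\Gamma(L)=\mathbb E\,W(LG)=(2\pi)^{-d/2}L^{-d}\int W(\xi)e^{-|\xi|^2/(2L^2)}d\xi. \tag{3}$$

(a) The monotonicity claims follow from the definition and (3). Given $Z$, the density of $X^{\rm en}-X'^{\rm en}$ is at most $\int p(u\mid Z)^2du$, by the Cauchy–Schwarz inequality. Hence

$$\Gamma(L)\le(2\pi)^{D/2}L^{-D}\,\mathbb E\,p(X^{\rm en}\mid Z)\le(2\pi)^{D/2}p_0^2BL^{-D}.$$

(b) For $\xi\ne0$, the vector $\lambda A^\top\xi/|\xi|$ has a uniform direction and a length uniform on $[1/2,1]$. Its density is therefore at most $C$ times that of $G$. Now use $W\ge0$ and (3). The case $\xi=0$ is trivial.

(c) By Plancherel's theorem,

$$\int_{\mathbb R^t}\mathcal L\big(v(\lambda A\,\cdot+b)\big)db=\mathbb E\int v(\lambda AX+b)\,v(\lambda AX'+b)\,db=(2\pi)^{-t}\int|\mathsf Fv(\xi)|^2W(\lambda A^\top\xi)\,d\xi.$$

The integrand on the left is nonnegative, so we may restrict $b$ to the ball. Averaging over $(\lambda,A)$ and applying (b) finishes the proof. ∎

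### B.3 Proof of Theorem 1(a): lower bound

We show that a fast estimator forces the high-frequency part of $\mathcal F$ to have small entropy. Fix an integer $m\ge1$ and put $\gamma=2/\alpha-2\ge0$. In this proof, constants may also depend on $m$, $B$ and the assumed risk bound.

**Step (i): A high-pass filter.** Let $\kappa$ be a smooth probability density supported in the unit ball, and let $\kappa_L=L^d\kappa(L\,\cdot)$. Define

$$\Lambda=\Big(\frac{\mathrm{Id}-\kappa_L*}{2}\Big)^D\ \text{ if }L\ge1,\qquad \Lambda=\mathrm{Id}\ \text{ if }0<L<1.$$

This is convolution with a signed measure of total variation at most $1$, supported in the ball of radius $D$. For $L\ge1$, its Fourier multiplier $\mathsf m$ satisfies $|\mathsf m(\xi)|\le\min\{1,|\xi|/L\}^D$. Lemma 3(a) gives, for all $L>0$,

$$\sup_\xi|\mathsf m(\xi)|^2\,\Gamma(|\xi|)\le CL^{-D}. \tag{4}$$

Let $\mathcal G_0$ consist of all $\mu*f$ with $f\in\mathcal F$ and $\mu$ of total variation at most $1$. Let $\mathcal G_k=\Lambda^k\mathcal G_0\subset\mathcal G_0$. Each $\mathcal G_k$ is translation invariant and bounded by $1$, and $\mathcal F\subset\mathcal G_0$.

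Let $\mathbb B$ and $\mathbb B^+$ be the centered balls of radii $1/8$ and $\sqrt d+D$. Let $h_k(\delta)$ be the logarithm of the covering number of $\mathcal G_k$ in $L^2(\mathbb B)$. Cover $\mathbb B^+$ by a fixed number of translates of $\mathbb B$. Patching together centers from these translates and clipping them to $[-1,1]$ shows that

$$\mathcal G_k\text{ has a }C\delta\text{-cover in }L^2(\mathbb B^+)\text{ by at most }e^{Ch_k(\delta)}\text{ functions bounded by }1. \tag{5}$$

**Step (ii): An entropy recursion.** We claim that, for $\delta,\delta'\in(0,1]$,

$$h_{k+1}(\delta')\le C\big(h_k(\delta)+L^{-D}\delta^2\,\delta'^{-2/\alpha}\big). \tag{6}$$

We may assume $h_k(\delta)<\infty$. Take $g_1,\dots,g_M\in\mathcal G_k$ such that the $\Lambda g_i$ are $\delta'$-separated in $L^2(\mathbb B)$. Let $\bar g_i$ be a center from (5) that covers $g_i$, extended by zero outside $\mathbb B^+$. For $\sigma(x)=\lambda Ax+b$ as in Lemma 3 with $t=d$, put

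$$f_i=c_*(\Lambda g_i)\circ\sigma,\qquad \bar f_i=c_*(\Lambda\bar g_i)\circ\sigma.$$

Invariance gives $f_i\in\mathcal F$. The set $\sigma(\mathcal X)$ contains the ball of radius $1/4$ around $b$, hence it contains $\mathbb B$. Since $\lambda\le1$, the $f_i$ are $c_*\delta'$-separated for every $\sigma$.

Points of $\sigma(\mathcal X)$ have norm at most $\sqrt d$. So on $\mathcal X$ we have $f_i-\bar f_i=c_*v_i\circ\sigma$, where $v_i=\Lambda\big((g_i-\bar g_i)\mathbf 1_{\mathbb B^+}\big)$. By Lemma 3(c), (4) and Plancherel's theorem,

$$\mathbb E_\sigma\mathcal L(f_i-\bar f_i)\le CL^{-D}\delta^2.$$

Fix $\sigma$ for which the average over $i$ satisfies this bound. By hypothesis, some $n\le C\delta'^{-2/\alpha}$ has $R_n(\mathcal F,P)<(c_*\delta')^2/40$. Lemma 4 now bounds $\log M$ by the right-hand side of (6). A maximal separated set is a cover, so (6) follows.

**Step (iii): Iteration.** Fix $\delta\in(0,1]$ and put $\delta_k=\delta^{k/m}$. Then $h_0(\delta_0)=h_0(1)=0$. For $k<m$,

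$$\delta_k^2\,\delta_{k+1}^{-2/\alpha}=\delta^{-2/m}\delta_{k+1}^{-\gamma}\le\delta^{-\gamma-2/m}.$$

Applying (6) $m$ times gives

$$h_m(\delta)\le CL^{-D}\delta^{-\gamma-2/m}. \tag{7}$$

**Step (iv): Conclusion.** Given $j\ge-1$, choose $L=2^j\delta^{1/m}$. If $L<1$, then $f=\Lambda^mf$. If $L\ge1$, then $j\ge0$, and the binomial expansion gives

$$f=2^{Dm}\Lambda^mf+\kappa_L*\tilde f,\qquad|\tilde f|\le2^{Dm}.$$

The derivatives of order $m$ of $\kappa_L*\tilde f$ are at most $CL^m$. Taylor expansion on each dyadic cube shows that this term is within $C(L2^{-j})^m=C\delta$ of $\mathcal V_{j,m}$.

The map $\mathrm{Id}-\Pi_{j,m}$ is a contraction and $\mathcal X\subset\mathbb B^+$. In both cases, (5) and (7) therefore give

$$H_{j,m}(C\delta)\le C2^{-jD}\delta^{-\gamma-(2+D)/m}.$$

Thus $\gamma+(2+D)/m$ is admissible for every $m$. Hence $\gamma_D\le2/\alpha-2$. ∎

### B.4 Proof of Theorem 1(b): upper bound

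Let $\gamma$ be admissible with degree $q$, and let $\delta=n^{-1/(2+\gamma)}$. There is $J\ge0$ with $2^{JD}\le C\delta^{-\gamma}$ and $H_{J,q}(\delta)<\log2$. One ball then covers all the residuals at level $J$. Since $0\in\mathcal F$, we get $\|f-\Pi_{J,q}f\|\le2\delta$ for all $f\in\mathcal F$.

For $0\le j\le J$, apply Lemma 2 under $P^\circ$ with

$$\Pi=\Pi_{j,q}-\Pi_{j-1,q}=\Pi_{j,q}(\mathrm{Id}-\Pi_{j-1,q}).$$

Then $\log\mathcal N(\delta,\Pi\mathcal F)\le H_{j-1,q}(\delta)$, and $2^{jD}(1+H_{j-1,q}(\delta))\le C\delta^{-\gamma}$. The errors at different levels are orthogonal. The sum of the $J+1$ estimators therefore has MSE at most

$$C(J+1)\delta^2+C(J+1)^3\delta^{-\gamma}/n=O\big(n^{-2/(2+\gamma)}\log^3n\big).$$

Taking $\gamma$ close to $\gamma_D$ proves the claim. ∎

### B.5 Proof of Corollary 1

Let $\gamma$ be admissible. Taking $j=-1$ gives $\gamma\ge\gamma_0$. Taking $\delta=C2^{-jD/\gamma}$ with $C$ large gives $H_{j,q}(\delta)<\log2$. As in B.4, the residuals then have norm at most $2\delta$, so $s\ge D/\gamma$.

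Conversely, let $0<s'<s$ and take the corresponding $q$. We have $H_{j,q}(\delta)\le\log\mathcal N(\delta,\mathcal F)$, and $H_{j,q}(\delta)=0$ unless $2^j\le C\delta^{-1/s'}$. Hence $\gamma_D\le\gamma_0+D/s$. Covering the unit ball of $\mathcal V_{j,q}$, whose dimension is $C2^{jd}$, gives $\gamma_0\le d/s$.

Finally, let $(e_l)$ be an orthonormal basis of $\mathcal V_{j,q}$. By Lemma 1, the linear estimator $\sum_l\ell_n(e_l)e_l$ has MSE at most $C2^{-2js'}+C(j+1)^22^{j(D+d)}/n$. Optimize over $j$. ∎

### B.6 Proof of Theorem 2

**Step (i): A prior.** To handle independent errors, every transformation of the structural function must oscillate rapidly around a constant. We arrange this with the Prouhet–Thue–Morse signs $s_l\in\{\pm1\}$, defined by

$$\sum_{l=0}^{2^d-1}s_ly^l=\prod_{m=0}^{d-1}(1-y^{2^m}).$$

Let $\chi:\mathbb R^t\to[0,1]$ be smooth, nonzero and compactly supported in $(0,2^{-d})^t$. Let $e_1$ be the first unit vector and let $(\omega_k)_{k\in\mathbb Z^t}$ be independent uniform signs. Put

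$$\theta(u)=\sum_ls_l\,\chi(u-l2^{-d}e_1),\qquad G_\omega(u)=\sum_k\omega_k\theta(u-k).$$

All the bumps have disjoint supports. In this proof, $b$ is uniform on $[0,1]^t$, and $\lambda$ and $A$ are as in Lemma 3. Define

$$f(x)=aG_\omega(L\lambda Ax+b),\qquad a=c_0L^{-\beta}.$$

For a small constant $c_0\le1/8$ and all $L\ge1$, we have $f\in\mathcal F_A$.

**Step (ii): Transformations of $f$ are nearly invisible.** Let $\psi$ be continuous with $|\psi(v)|\le2|v|$ on $[-a,a]$, and put $m_\psi=\mathbb E\,\psi(aG_\omega(b))$. We claim that

$$\mathbb E_{\omega,b,\lambda,A}\,\mathcal L(\psi\circ f-m_\psi)\le Ca^2\,\Gamma(L). \tag{8}$$

Split $\psi$ into its even and odd parts. Since the supports are disjoint,

$$\psi(aG_\omega(u))=\Phi(u)+\sum_k\omega_k\theta_\psi(u-k),\qquad\theta_\psi(u)=\sum_ls_l\,\psi_{\rm odd}\big(a\chi(u-l2^{-d}e_1)\big).$$

Here $\Phi=\psi_{\rm even}(a|G_\omega|)$ is nonrandom and $\mathbb Z^t$-periodic, with mean $m_\psi$. Let $\Phi_k$ be its Fourier coefficients. Over $(\omega,b)$, the field $u\mapsto\psi(aG_\omega(u+b))-m_\psi$ has mean zero and covariance $\int e^{\mathrm i\xi\cdot(u-u')}\nu(d\xi)$. The measure $\nu$ is the sum of point masses $|\Phi_k|^2$ at $2\pi k$, for $k\ne0$, and the density $(2\pi)^{-t}|\mathsf F\theta_\psi|^2$.

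The total mass of $\nu$ is at most $4a^2$. The product formula for the signs gives $|\mathsf F\theta_\psi(\xi)|\le2a|\xi|^d$. By Lemma 3(a) and (b), the left-hand side of (8) equals

$$\int\mathbb E\,W(L\lambda A^\top\xi)\,\nu(d\xi)\le C\,\Gamma(L)\int\max\{1,|\xi|^{-d}\}\,\nu(d\xi)\le Ca^2\,\Gamma(L).$$

**Step (iii): Independent errors.** Let $\phi(y)=e^{-|y|}/2$, and put

$$\bar\phi(y)=\mathbb E_{\omega,b}\,\phi(y+aG_\omega(b)),\qquad\phi_z(y)=\mathbb E[\phi(y+f(X))\mid Z=z],$$

where $f$ is held fixed in the second expression. Let $\tilde Q_f$ have first stage $P$ and outcome density

$$p(y\mid x,z)=\phi(y)+(\bar\phi-\phi_z)(y-f(x)).$$

The second term integrates to zero and has absolute value at most $(e^{2a}-1)\phi(y)\le\phi(y)/3$. So this is a density. Given $Z=z$, the error $Y-f(X)$ has density $\phi_z+\bar\phi-\phi_z=\bar\phi$, so it is independent of $Z$. Since $\bar\phi$ is symmetric and $\bar\phi\le e^{1/8}\phi$, the law $\tilde Q_f$ satisfies (1).

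Let $\tilde Q$ be the law under which $(X,Z)\sim P$ and $Y\sim\phi$ is independent of $(X,Z)$. The function $\psi_y(v)=\phi(y+v)/\phi(y)-1$ satisfies the condition of Step (ii). Moreover,

$$\frac{\phi_z(y)-\bar\phi(y)}{\phi(y)}=T(\psi_y\circ f)(z)-m_{\psi_y}.$$

The $\chi^2$ bound and a shift of $y$ by $f(X)$ give

$$\mathrm{KL}(\tilde Q_f\,\|\,\tilde Q)\le e^a\int\mathcal L(\psi_y\circ f-m_{\psi_y})\,\phi(y)\,dy.$$

Put $\mathcal K(A)=\mathbb E_{\omega,b,\lambda}\mathrm{KL}(\tilde Q_f\,\|\,\tilde Q)$. By (8),

$$\mathbb E_A\mathcal K(A)\le Ca^2\,\Gamma(L). \tag{9}$$

For bounded outcomes, use $Q_f$ and $Q_0$ in place of $\tilde Q_f$ and $\tilde Q$. Then (9) follows from (2) and (8) with $\psi(v)=v$.

**Step (iv): Proof of (a).** Fix $A$, and choose $(\lambda,b)$ for which the divergence averaged over $\omega$ is at most $\mathcal K(A)$. The mutual information between $\omega$ and the data is then at most $n\mathcal K(A)$.

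Let $\mathcal J$ be the set of $k$ for which $k+[0,1]^t$ lies in the ball of radius $L/8$ around $b$. For $L\ge L_0$, we have $|\mathcal J|\ge cL^t$. The functions $\theta_k(x)=a\theta(L\lambda Ax+b-k)$ have disjoint supports. By (F1), $\|\theta_k\|^2\ge ca^2L^{-t}$ for $k\in\mathcal J$.

Given an estimator $\hat f$, guess $\omega_k$ by the sign of $\langle\hat f,\theta_k\rangle$. Each wrong guess contributes at least $\|\theta_k\|^2$ to $\|\hat f-f\|^2$. Let $\bar p$ be the error probability averaged over $k\in\mathcal J$, and let $\mathsf h$ be the binary entropy. Independence of the signs, Fano's inequality and concavity give

$$\mathsf h(\bar p)\ge\log2-n\mathcal K(A)/|\mathcal J|.$$

If $n\mathcal K(A)\le|\mathcal J|/10$, then $\bar p\ge1/4$, and the MSE is at least $ca^2$. By (9) and Markov's inequality, this condition fails with probability at most $Cn\Gamma(L)L^{-2\beta-t}$.

**Step (v): Proof of (b).** Apply (a) with $n=2^m$ and $L^{2\beta+t+D}=n\log^2n$. By Lemma 3(a), the exceptional probabilities are $O(m^{-2})$. The Borel–Cantelli lemma and the monotonicity of $R_n$ in $n$ give (b).

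**Step (vi): Proof of (c).** Let

$$L=\min\big\{(nB)^{1/(2\beta+t+D)},\ n^{1/(2\beta+t)}\big\}.$$

The claimed rate is of order $L^{-2\beta}$. Apply (a) at $C_1L$, where $C_1$ is a large constant. By Lemma 3(a), the exceptional probability is below $1$, which proves the lower bound.

For the upper bound, take $j=\lceil\log_2L\rceil$ and $q=\lceil\beta\rceil$. Let $j_0\le j$ be the largest positive integer with $2p_0^22^{j_0D}\le B$, or $0$ if there is none. Under $P_{j_0,j,q}$, Lemma 1 gives $r\le B$ and $K\le C\max\{1,L^D/B\}$.

Taylor expansion gives $\|f-\Pi_{j,q}f\|\le CL^{-\beta}$ on $\mathcal F^{\rm ind}$. By (F2) and a grid for $A$ of size polynomial in $L$, we have $\log\mathcal N(L^{-\beta},\mathcal F^{\rm ind})\le CL^t$. Lemma 2 with $\Pi=\Pi_{j,q}$ now bounds the MSE by

$$CL^{-2\beta}+C\max\{1,L^D/B\}\,L^t/n\le CL^{-2\beta}.\qquad∎$$

### B.7 Proof of Theorem 3

In this proof, constants may depend on $B$.

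**Step (i): Lower bound.** Let $m=\lceil D/2\rceil$ and

$$\theta(u)=\sum_{l=0}^{m+2}(-1)^l\binom{m+2}{l}(u-l)_+.$$

This function is nonzero and supported in $[0,m+2]$. Also $|\mathsf F\theta(\xi)|=|1-e^{-\mathrm i\xi}|^{m+2}/\xi^2$, so $\int|\mathsf F\theta(\xi)|^2|\xi|^{-D}d\xi<\infty$.

For $L\ge16(m+2)$, a unit vector $w$, $\lambda\in[1/2,1]$ and $|b|\le1/16$, put

$$f_b(x)=c_0L^{-1}\theta\big(L(\lambda w\cdot x+b)\big).$$

For a small constant $c_0$, we have $f_b\in\mathcal F^{\rm NN}_{m+3}$. Its support lies in $\{|w\cdot x|\le1/4\}$, so (F1) gives $\|f_b\|^2\ge cL^{-3}$. For any $P\in\mathcal P_B$, Lemma 3(a) and (c) with $t=1$ give

$$\mathbb E_{\lambda,w,b}\,\mathcal L(f_b)\le CL^{-3-D}.$$

Let $M=\lfloor L/(8(m+2))\rfloor$. Consider the grid $b_i=b_0+i/(8M)$ for $0\le i<M$, where $b_0$ is uniform on $[-1/16,-1/16+1/(8M)]$. By averaging, some $(\lambda,w,b_0)$ satisfies

$$\frac1M\sum_i\mathcal L(f_{b_i})\le CL^{-3-D}.$$

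In particular, $\sup_f\|f\|^2/\mathcal L(f)\ge cL^D$ for every large $L$, as claimed in Section 5.4.

The $f_{b_i}$ have essentially disjoint supports, so they are $cL^{-3/2}$-separated. Lemma 4 with $\bar f_i=0$ shows that either $R_n\ge cL^{-3}$ or $\log M\le CnL^{-3-D}$. Take $L=C_1(n/\log n)^{1/(3+D)}$ with $C_1$ large. The second alternative then fails for large $n$, which proves the lower bound for every $k\ge m+3$, including $k=\infty$.

**Step (ii): Finite width.** A ReLU unit with $|w|\le1$ is affine on all but $C2^{j(d-1)}$ dyadic cubes of side $2^{-j}$. On each remaining cube it is within $C2^{-j}$ of a constant. Hence

$$\big\|(\mathrm{Id}-\Pi_{j,1})(w\cdot x+b)_+\big\|\le C2^{-3j/2}. \tag{10}$$

Discretizing the parameters gives $\log\mathcal N(1/n,\mathcal F^{\rm NN}_k)\le C\log n$. Under $P_{0,j,1}\in\mathcal P_2$, Lemma 2 and (10) bound the MSE by $C2^{-3j}+C2^{jD}\log n/n$. Choose $2^j\asymp(n/\log n)^{1/(3+D)}$.

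**Step (iii): Unlimited width.** The residuals of $\mathcal F^{\rm NN}_\infty$ are convex combinations of signed residuals of single units. These have norms bounded by (10) and covering numbers at most $(C/\delta)^{d+1}$. Therefore $H_{j,1}(\delta)=0$ unless $2^j\le C\delta^{-2/3}$. In the remaining range, (F3) gives

$$H_{j,1}(\delta)\le C2^{-3j}\delta^{-2}\log(C/\delta).$$

For $D\ge3$, it follows that $2^{jD}H_{j,1}(\delta)\le C\delta^{-2D/3}\log(C/\delta)$, so $\gamma_D\le2D/3$. Theorem 1(b) gives every exponent below $3/(3+D)$ under $P^\circ$, which matches Step (i). ∎
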